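# On the number of inner sweeps in Newton-SOR schemes for a positive definite piecewise linear system

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gauss-Seidel-Newton method of Armijo, Bello-Cruz and Haeser for the system $x^++Tx=b$ replaces each semi-smooth Newton step by one Gauss-Seidel sweep. We study its extension to $m$ forward SOR sweeps per step, with parameter $\omega\in(0,2)$, for symmetric and positive definite $T$. Consider the class of such matrices, of all dimensions, with smallest eigenvalue at least $d>0$. We prove that the method converges globally on this class if, and only if, $d\ge\tau:=m\omega/(2-\omega)$. In particular, a second sweep can destroy convergence on a system that both the one-sweep method and the exact Newton method solve from every starting point. For $N\ge2$, some system in the class has an attracting cycle of period $N$ if $N(\tau-d)>\tau+1$, and none has a cycle of that period if $N(\tau-d)<\tau+1$. Finally, for fixed $d$, $\omega$ and $\varepsilon>0$ and every sufficiently large $m$, we construct a system with $\|T-d\,\mathrm{Id}\|\le\varepsilon$, of dimension depending on $m$, that has an attracting cycle of period two.

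## 1 Introduction

Given a symmetric and positive definite matrix $T\in\mathbb R^{n\times n}$ and a vector $b\in\mathbb R^n$, we look for $x\in\mathbb R^n$ such that

$$x^++Tx=b,\tag{1}$$

where $x_i^+=\max\{x_i,0\}$. Systems of this form arise in free-surface hydrodynamics [5] and in quadratic programming over the nonnegative orthant [3], and they can be rewritten as absolute value equations. The *semi-smooth Newton method* for (1) is

$$\big(P(x^k)+T\big)x^{k+1}=b,\qquad P(x):=\operatorname{diag}(\operatorname{sgn}(x^+)).\tag{2}$$

Armijo, Bello-Cruz and Haeser [1] showed that (2) can cycle among three points, but never between two. If $\lambda_{\min}(T)>1$, then each step reduces the error at least by the factor $1/\lambda_{\min}(T)$ [2, Theorem 3.3].

To avoid solving (2) exactly, the authors of [1] proposed the *Gauss-Seidel-Newton method*, which applies one Gauss-Seidel sweep to (2) and then updates $P$. They proved its global convergence under a strong Sassenfeld condition. They also reported experiments suggesting convergence for every symmetric and positive definite $T$, and they suggested looking at an SOR variant.

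The natural ways to improve this method are to relax the sweep and to perform several sweeps before updating $P$. Fix an integer $m\ge1$ and $\omega\in(0,2)$. For a matrix $A$ with diagonal part $D_A$ and strictly lower part $L_A$, let $M_A:=\omega^{-1}D_A+L_A$. With $A_k:=P(x^k)+T$, the *Newton-SOR method* is

$$y^{k,0}=x^k,\qquad y^{k,j}=y^{k,j-1}-M_{A_k}^{-1}\big(A_ky^{k,j-1}-b\big)\quad(1\le j\le m),\qquad x^{k+1}=y^{k,m}.\tag{3}$$

The case $m=\omega=1$ is the method of [1], and (2) is the limit as $m\to\infty$. For smooth equations the scheme is classical, and its local convergence factor improves geometrically with $m$ [8, Section 10.3]. For absolute value equations, inexact Newton steps controlled by a residual tolerance were analyzed in [4].

In this paper we find the exact range in which (3) can be guaranteed to converge globally. It is governed by

$$\gamma:=\frac{2-\omega}{\omega},\qquad \tau:=\frac m\gamma=\frac{m\omega}{2-\omega}.$$

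We first prove convergence whenever all diagonal entries of $T$ are at least $\tau$ (Theorem 2.1). For $m=\omega=1$ and symmetric positive definite $T$, this contains [1, Theorem 3.3], because the strong Sassenfeld condition forces $t_{ii}>1$.

Our main result is the matching lower bound. If $d>0$ and $N(\tau-d)>\tau+1$, then there is a system with $\lambda_{\min}(T)\ge d$ on which (3) has an attracting cycle of period $N$ (Theorem 4.1). Under the opposite strict inequality there is no cycle of period $N\ge2$ (Theorem 2.2). Thus, when the dimension is unrestricted, $m$ Gauss-Seidel sweeps need the bound $\lambda_{\min}(T)\ge m$, although $\lambda_{\min}(T)>1$ suffices both for one sweep and for exact solves. Moreover, no fixed pair $(m,\omega)$ works for all symmetric and positive definite matrices, which includes a negative answer to the question raised in [1].

The matrices of Theorem 4.1 come with no bound on their dimension or condition number. For large $m$, however, we show that attracting cycles of period two occur arbitrarily close to any positive multiple of the identity, in a dimension depending on $m$ (Theorem 4.2).

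In our examples only one component changes sign. The other components act on it as a linear filter, which we assemble from SOR matrices with prescribed eigenvalues. Several ingredients have precedents. Building a passive system from resonators is the idea of Foster's network synthesis [6]. Cycles of the heavy-ball method were constructed from roots of unity in [7]. Geometric eigenvectors of Gauss-Seidel matrices appear in [10], and the logarithmic effect behind Proposition 3.1 ii) is the one used by Oswald [9] in his worst-case estimate for SOR.

### 1.1 Notations and preliminaries

Throughout, $T=(t_{ij})$ is symmetric and positive definite, $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathrm i$ is the imaginary unit. The map $F(x):=x^++Tx-b=(P(x)+T)x-b$ is the gradient of the strongly convex function

$$f(x):=\tfrac12\|x^+\|^2+\tfrac12x^TTx-b^Tx.$$

Hence (1) has a unique solution $\bar x$, and

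$$\frac{\lambda_{\min}(T)}2\|x-\bar x\|^2\le f(x)-f(\bar x)\le\frac{\|F(x)\|^2}{2\lambda_{\min}(T)}.\tag{4}$$

A *cycle of period $N$* is a periodic orbit of (3) with least period $N$. We call it *attracting* if its points have no zero component and the linear part of the $N$-step map, which is then affine near each point of the cycle, has spectral radius less than one. Such a cycle attracts an open set of starting points and persists under small perturbations of $T$ and $b$.

The *SOR matrix* of $A$ is $G_A:=\mathrm{Id}-M_A^{-1}A$. We use the following classical fact, which follows from $M_A+M_A^T-A=\gamma D_A$.

**Theorem 1.1** (Ostrowski-Reich; see [11, Chapter 3]). *Let $A$ be symmetric and positive definite and $Q(y):=\frac12y^TAy-b^Ty$. If $\delta=-M_A^{-1}(Ay-b)$, then $Q(y)-Q(y+\delta)=\frac\gamma2\delta^TD_A\delta$. In particular, $G_A$ is a strict contraction in the norm $(y^TAy)^{1/2}$.*

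## 2 The Newton-SOR method

For a sequence generated by (3), put $p_i^k:=\operatorname{sgn}((x_i^k)^+)$ and

$$S_i^k:=\sum_{j=1}^m\big(y_i^{k,j}-y_i^{k,j-1}\big)^2,\qquad \ell_i^k:=\gamma(t_{ii}+p_i^k)S_i^k-(1-p_i^k)\big((x_i^{k+1})^+\big)^2.$$

**Proposition 2.1** (Component-wise descent estimate). *For all $k$ and $i$,*

$$f(x^k)-f(x^{k+1})\ge\frac12\sum_{j=1}^n\ell_j^k\qquad\text{and}\qquad\gamma S_i^k\ge\frac{(x_i^{k+1}-x_i^k)^2}{\tau}.$$

*Proof.* Let $Q_k(y):=\frac12y^TA_ky-b^Ty$. Then $f(x^k)=Q_k(x^k)$ and

$$f(x^{k+1})\le Q_k(x^{k+1})+\frac12\sum_i(1-p_i^k)\big((x_i^{k+1})^+\big)^2.\tag{5}$$

Applying Theorem 1.1 to each of the $m$ sweeps gives the first inequality. The second is the Cauchy-Schwarz inequality. ∎

**Theorem 2.1** (Global convergence). *If $t_{ii}\ge\tau$ for all $i$, then (3) converges R-linearly to $\bar x$ for every $b$ and $x^0$.*

*Proof.* If $p_i^k=0$, then $(x_i^{k+1})^+\le|x_i^{k+1}-x_i^k|$. By Proposition 2.1, all the $\ell_i^k$ are therefore nonnegative and $f(x^k)$ is nonincreasing.

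Fix $k_0$, and let $I:=\{k_0,\dots,k_0+n\}$ and $\Theta:=f(x^{k_0})-f(x^{k_0+n+1})$. Then $\ell_i^k\le2\Theta$ for $k\in I$. The implied constants below depend only on $T$, $m$ and $\omega$.

Fix $i$ and $k\in I$. If $p_i^k=1$, then $S_i^k=O(\Theta)$. Suppose that $p_i^k=0$ and that $p_i^{k'}=0$ for some later $k'\in I$. Taking the first such $k'$, we get

$$(x_i^{k+1})^+\le\sum_{k<l<k'}|x_i^{l+1}-x_i^l|=O(\sqrt\Theta),$$

because $p_i^l=1$ for each $l$ in the sum. So again $S_i^k=O(\Theta)$.

Each component thus has at most one exceptional index in $I$. Since $|I|=n+1$, some $k\in I$ has $S_i^k=O(\Theta)$ for all $i$. From $F(x^k)=-M_{A_k}(y^{k,1}-y^{k,0})$ and (4), we obtain a constant $c_0$ such that

$$f(x^{k_0+n+1})-f(\bar x)\le f(x^k)-f(\bar x)\le c_0\Theta.$$

Hence $f(x^k)-f(\bar x)$ decreases by the factor $c_0/(1+c_0)$ every $n+1$ steps, and (4) gives the result. ∎

Below the threshold, the same estimate excludes short cycles.

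**Theorem 2.2** (Lower bound on the period). *Let $t_{ii}\ge d>0$ for all $i$. If (3) has a cycle of period $N\ge2$, then $N(\tau-d)\ge\tau+1$.*

*Proof.* Suppose not, so that $d+\frac{d+1}{N-1}>\tau$. Fix $i$ and read the indices modulo $N$. Call $\{k,\dots,k+l\}$, with $1\le l\le N-1$, an *excursion* if

$$x_i^k\le0,\qquad x_i^{k+1},\dots,x_i^{k+l}>0,\qquad x_i^{k+l+1}\le0.$$

Distinct excursions are disjoint. By Proposition 2.1 and the Cauchy-Schwarz inequality, each of them satisfies

$$\sum_{j=k}^{k+l}\ell_i^j\ge\frac{(x_i^{k+1})^2}{\tau}\Big(d+\frac{d+1}l-\tau\Big)>0.$$

An index $k$ in no excursion has $\ell_i^k\ge d(x_i^{k+1}-x_i^k)^2/\tau$. So the sum of $\ell_i^k$ over a period is nonnegative, and it is positive unless $x_i^k$ is constant in $k$. Some component is not constant, so $f$ decreases strictly over a period, a contradiction. ∎

In particular, the Gauss-Seidel-Newton method ($\tau=1$) never cycles between two points.

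**Example 1** (Equality is possible). Let $n=m=1$, $T=d$, $b=1$ and $\omega=(2d+1)/(d+1)$. Then $0\mapsto\omega/d\mapsto0$ is a cycle. Here $\tau=2d+1$, so $2(\tau-d)=\tau+1$.

The dependence on $m$ disappears if the direction of the sweeps alternates. A *symmetric sweep* is a sweep with $M_{A_k}$ followed by a sweep with $M_{A_k}^T$.

**Proposition 2.2** (Symmetric sweeps). *If $\lambda_{\min}(T)>1$, then (3) with symmetric sweeps converges globally for all $m\ge1$ and $\omega\in(0,2)$.*

*Proof.* Let $A:=A_k$. The error matrix $E:=(\mathrm{Id}-M_A^{-T}A)G_A$ is the product of $G_A$ with its adjoint in the $A$-inner product. It is therefore self-adjoint in that inner product, with spectrum in $[0,1)$. With $e:=A^{-1}F(x^k)$, the step is $\delta=-(\mathrm{Id}-E^m)e$, and

$$2\big(Q_k(x^k)-Q_k(x^{k+1})\big)=e^TA(\mathrm{Id}-E^{2m})e\ge e^TA(\mathrm{Id}-E^m)^2e=\delta^TA\delta.$$

By (5), $f$ decreases by at least $\frac12(\lambda_{\min}(T)-1)\|\delta\|^2$, so the steps tend to zero. Only finitely many matrices $A$ occur, so $F(x^k)=-A(\mathrm{Id}-E^m)^{-1}\delta\to0$. Now use (4). ∎

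## 3 SOR matrices with prescribed eigenvalues

By Theorem 1.1, the SOR matrix of a positive definite matrix has its eigenvalues in the open unit disc. We show that every nonzero point of the disc occurs, for each fixed $\omega$.

**Proposition 3.1** (Prescribed eigenvalue). *Let $\lambda\in\mathbb C$ with $0<|\lambda|<1$.*

*i) There is a real symmetric and positive definite $H$ such that $\lambda$ is an eigenvalue of $G_H$.*

*ii) If $\operatorname{Re}\frac1{1-\lambda}=\frac1\omega$, then for every $\varepsilon>0$ one can take $\|H-\mathrm{Id}\|\le\varepsilon$.*

*Proof.* It suffices to find a complex Hermitian $H$. Indeed, replace each entry $\alpha+\mathrm i\beta$ by the block $\begin{pmatrix}\alpha&-\beta\\ \beta&\alpha\end{pmatrix}$. This gives a real symmetric matrix with the same eigenvalues. Its diagonal blocks are scalar, so its SOR matrix is obtained from $G_H$ by the same replacement and has $\lambda$ as an eigenvalue.

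Fix a value of $\log\lambda$. For an integer $q$, let $\varrho:=e^{(\log\lambda)/q}$ and $z_j:=e^{2\pi\mathrm ij/q}$, $0\le j<q$. Given $\mu_j>0$, the circulant matrix

$$H_{kl}:=\frac1q\sum_j\mu_jz_j^{k-l},\qquad1\le k,l\le q,$$

is Hermitian with eigenvalues $\mu_j$. Let $y:=(\varrho,\dots,\varrho^q)^T$. The equation $G_Hy=\lambda y$ means $(H+(\lambda-1)M_H)y=0$. Extend $H_{kl}$ periodically in $l$ and use $\lambda\varrho^l=\varrho^{l+q}$. The $k$-th component of $(H+(\lambda-1)M_H)y$ is then

$$\sum_{l=k}^{k+q-1}H_{kl}\varrho^l+\frac{\lambda-1}\omega H_{kk}\varrho^k=\frac{(1-\lambda)\varrho^k}q\sum_j\mu_j\nu_j,\qquad\nu_j:=\frac1{1-\varrho/z_j}-\frac1\omega.$$

So we need $\sum_j\mu_j\nu_j=0$. As $q\to\infty$,

$$\frac{\nu_0}q\to-\frac1{\log\lambda},\qquad\nu_j=-\frac\gamma2-\frac{\mathrm i}2\cot\frac{\pi j}q+o(1),\tag{6}$$

where the second relation is uniform for $j/q$ in compact subsets of $(0,1)$.

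i) It is enough that $0$ be an interior point of the convex hull of the $\nu_j$ for some $q$. Otherwise, for each $q$ there is $\theta_q$ with $|\theta_q|=1$ and $\operatorname{Re}(\theta_q\nu_j)\le0$ for all $j$. Let $\theta$ be a limit point of $(\theta_q)$. By (6), $\operatorname{Re}\big(\theta(-\gamma/2+\mathrm it)\big)\le0$ for all real $t$, which forces $\theta=1$. The case $j=0$ then gives $\operatorname{Re}(-1/\log\lambda)\le0$, contradicting $|\lambda|<1$.

ii) Expanding in geometric series gives $\frac1q\sum_j\nu_j=\frac1{1-\lambda}-\frac1\omega=\mathrm i\kappa$ with $\kappa$ real. The numbers $\operatorname{Re}\nu_j$ exceed $-\gamma/2$ and have mean zero, so $\frac1q\sum_j|\operatorname{Re}\nu_j|\le\gamma$. Put

$$X_q:=\frac1q\sum_j\operatorname{sgn}(\operatorname{Im}\nu_j)\,\nu_j,\qquad X_q':=\frac1q\sum_{\operatorname{Re}z_j<0}\nu_j.$$

Then $\operatorname{Re}X_q$ is bounded. By (6), $X_q'\to-\gamma/4$, and $\operatorname{Im}X_q\to\infty$ because $|\cot|$ is not integrable on $(0,\pi)$. By Cramer's rule, for large $q$ the equation $tX_q+t'X_q'=-\mathrm i\kappa$ has a real solution $(t,t')$, and this solution tends to $(0,0)$. The weights

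$$\mu_j:=1+t\operatorname{sgn}(\operatorname{Im}\nu_j)+t'\,\mathbf 1_{\{\operatorname{Re}z_j<0\}}$$

satisfy $\sum_j\mu_j\nu_j=0$ and tend to $1$ uniformly in $j$. ∎

For a real symmetric and positive definite $H$ and a real vector $c$, define the *response* of $(H,c)$ by

$$g(\zeta):=c^T(\zeta\,\mathrm{Id}-G_H)^{-1}M_H^{-1}c,\qquad|\zeta|\ge1.$$

Note that $g(1)=c^TH^{-1}c$, and that $(tH,\sqrt t\,c)$ has the same response for every $t>0$.

**Proposition 3.2** (Prescribed response). *Let $(\lambda_j,\beta_j)$ be a finite family with $0<|\lambda_j|<1$ and $\beta_j>0$ that is invariant under complex conjugation, counting multiplicities. Then some pair $(H,c)$ has the response*

$$g(\zeta)=\sum_j\beta_j\frac{1-\lambda_j}{\zeta-\lambda_j}.$$

*If every $\lambda_j$ satisfies the hypothesis of Proposition 3.1 ii), then $H$ can be taken arbitrarily close to $\mathrm{Id}$.*

*Proof.* Responses add under direct sums, so it suffices to treat one real $\lambda$, or one conjugate pair, with weight $\beta$. Take $H$ from Proposition 3.1. Then $G_H$ has a real invariant subspace $V$, of dimension one or two, on which its eigenvalues are $\lambda$, or $\lambda$ and $\bar\lambda$.

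Let $e$ run through a basis of $V$ that is orthonormal in the $H$-inner product. The response of $(H,\sqrt\beta He)$ is

$$\beta\,e^TH(\zeta\,\mathrm{Id}-G_H)^{-1}(\mathrm{Id}-G_H)e.$$

The sum over $e$ is $\beta$ times the trace of $(\zeta\,\mathrm{Id}-G_H)^{-1}(\mathrm{Id}-G_H)$ on $V$, which is the required function. ∎

## 4 Attracting cycles

Fix $d>0$ and $N\ge2$, and let $K:=Nm$. From now on, the index $s$ counts inner sweeps. Let $(p_s)$ be the $K$-periodic sequence with $p_s=0$ for $1\le s\le m$ and $p_s=1$ for $m<s\le K$. With any scalar sequence $\xi$ we associate

$$v_s:=\xi_s-\xi_{s-1},\qquad u_s:=\xi_{s-1}+\omega^{-1}v_s,\qquad r_s:=(d+p_s)u_s.$$

The sequence $\xi$ will be the first component of the iterates. It is consistent with $(p_s)$ when it is real, $K$-periodic and

$$\xi_0<0,\qquad\xi_m,\xi_{2m},\dots,\xi_{(N-1)m}>0.\tag{7}$$

Let $Z$ be the set of $K$-th roots of unity. For a $K$-periodic sequence and $z\in Z$, we write $\hat\xi(z):=\frac1K\sum_{s=1}^K\xi_sz^{-s}$.

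Consider a real recursion

$$r_s=b_0+Ch_{s-1},\qquad h_s=\Lambda h_{s-1}+B\xi_s,\tag{8}$$

where $B$ is a column, $C$ is a row and $\Lambda$ has spectral radius less than one. Its *response* is $g(\zeta):=C(\zeta\,\mathrm{Id}-\Lambda)^{-1}B$. We call (8) *stable* if the linear part of the map $(\xi_0,h_0)\mapsto(\xi_K,h_K)$ has spectral radius less than one. It then has a unique $K$-periodic solution.

**Proposition 4.1** (Reduction to one component).

*i) Recursion (8) is stable if, and only if, for every $\varrho$ with $|\varrho|\ge1$ and $|\arg\varrho|\le\pi/K$, the system*

$$\widehat{r^\varrho}(z)=g(\varrho z)\hat\xi(z)\quad(z\in Z),\qquad r_s^\varrho:=\frac{d+p_s}\omega\big(\xi_s-(1-\omega)\varrho^{-1}\xi_{s-1}\big),\tag{9}$$

*has no nonzero complex $K$-periodic solution $\xi$. In that case, the first component of the periodic solution of (8) is the unique solution of*

$$\hat r(z)=g(z)\hat\xi(z)+b_0\mathbf 1_{\{z=1\}}\quad(z\in Z).\tag{10}$$

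*ii) Suppose that (8) is stable and that its periodic solution satisfies (7). If $(H,c)$ has the same response as (8) and*

$$T:=\begin{pmatrix}d&c^T\\c&H\end{pmatrix}\tag{11}$$

*is positive definite, then (3) has an attracting cycle of period $N$ for some $b$.*

*Proof.* i) Every complex number of modulus at least one equals $\varrho^K$ for some $\varrho$ as in the statement. It is an eigenvalue of the linear part exactly when (8), with $b_0=0$, has a nonzero complex solution $\varrho^s(\xi_s,h_s)$ with $\xi$ and $h$ periodic. For such sequences, the second equation of (8) is equivalent to

$$(\varrho z)^{-1}\hat h(z)=(\varrho z\,\mathrm{Id}-\Lambda)^{-1}B\hat\xi(z)\quad(z\in Z).$$

Thus $h$ is a linear function of $\xi$, and the first equation of (8) becomes (9). The same elimination with $\varrho=1$ gives (10).

ii) One sweep for the system $(T+\operatorname{diag}(p_s,0,\dots,0))y=(b_0,0)$, started at $(\xi_{s-1},h_{s-1})$, is exactly (8) with $\Lambda=G_H$, $B=-M_H^{-1}c$ and $C=-c^T$. This recursion has the response $g$. By i), it is stable and its periodic solution $(\xi_s,h_s)$ satisfies (7).

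Choose $h^\circ$ such that all components of all the vectors $h_s+h^\circ$ are negative, and put $b:=(b_0,0)+T(0,h^\circ)$. This change of the right-hand side translates all sweeps by $(0,h^\circ)$. The points $x^k:=(\xi_{km},h_{km}+h^\circ)$ have no zero component, and $P(x^k)=\operatorname{diag}(p_s,0,\dots,0)$ for $km<s\le(k+1)m$. Hence they form an orbit of (3). Its least period is $N$ by (7), and it is attracting by stability. ∎

### 4.1 The sharp threshold

The extremal sequence in the proof of Theorem 2.2 is a sawtooth, which rises linearly during $m$ sweeps and falls linearly during the other $K-m$. We first show that, for this sequence, the inequality of that theorem is reversed at all frequencies at once.

**Proposition 4.2** (The sawtooth). *Let $N(\tau-d)>\tau+1$. There are a real $K$-periodic sequence $\xi^*$ satisfying (7), a number $b_0>0$, and numbers $w_z$ (for $z\in Z$ with $z^m\ne1$) that have a common real part $a>0$ and satisfy $w_{\bar z}=\overline{w_z}$, with the following property. For every $\sigma\in\mathbb C$, the sequence $\xi=\xi^*+N\sigma$ satisfies*

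$$\begin{aligned}\hat r(z)&=-(w_z+\sigma)\hat v(z)&&\text{if }z^m\ne1,\\ \hat v(z)&=0&&\text{if }z^m=1,\\ \hat r(1)&=b_0+\big(N(d+1)-1\big)\sigma.\end{aligned}\tag{12}$$

*Proof.* Let $\chi:=1-p$. Consider first $\xi_s:=(N-1)s$ for $0\le s\le m$ and $\xi_s:=K-s$ for $m\le s\le K$. Then $v=N\chi-1$. For $z\ne1$, put $e(z):=\frac1{z-1}+\frac1\omega$. We have

$$K\hat\chi(z)=\frac{1-z^{-m}}{z-1},\qquad\hat v(z)=N\hat\chi(z),\qquad\hat u(z)=e(z)\hat v(z).$$

Since also $\hat v(1)=0$, we get $\hat v(z)=0$ whenever $z^m=1$.

Let $z^m\ne1$. We have $u_s=(N-1)(s-1+\omega^{-1})$ for $1\le s\le m$, and

$$(z-1)\sum_{s=1}^m(s-1)z^{-s}=K\hat\chi(z)-mz^{-m}.$$

It follows that

$$\widehat{\chi u}(z)=(N-1)\Big(e(z)-\frac m{z^m-1}\Big)\hat\chi(z).$$

As $r=(d+1)u-\chi u$, we obtain $\hat r(z)=-w_z\hat v(z)$ with

$$w_z=-\frac1N\Big((Nd+1)e(z)+\frac{(N-1)m}{z^m-1}\Big).$$

Now $\operatorname{Re}\frac1{\zeta-1}=-\frac12$ for $|\zeta|=1$, $\zeta\neq1$. Hence, independently of $z$,

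$$\operatorname{Re}w_z=\frac{(N-1)m-(Nd+1)\gamma}{2N}=\frac\gamma{2N}\big(N(\tau-d)-\tau-1\big)>0.$$

This also shows that $(N-1)m>\gamma$, and therefore

$$\hat r(1)=(d+1)\frac{(N-1)m}2-\frac{(N-1)(m+\gamma)}{2N}=\frac{N-1}{2N}\big(Ndm+(N-1)m-\gamma\big)>0.$$

Adding $N\sigma$ to $\xi$ leaves $v$ unchanged and adds $N\sigma(d+1-\chi)$ to $r$. This gives the dependence on $\sigma$ in (12). Finally, let $\xi^*$ be the sawtooth minus a small positive constant, and shift $w_z$ and $b_0$ accordingly. Then (7) holds, while $a$ and $b_0$ remain positive. ∎

The next result will give stability.

**Proposition 4.3** (Nondegeneracy). *In the setting of Proposition 4.2, let $\xi$ be a complex $K$-periodic sequence with $\hat r(1)=0$. Then $\xi=0$ in each of the following cases:*

*i) the first two lines of (12) hold for some $\sigma$ with $\operatorname{Re}\sigma\ge0$;*

*ii) $v=-\theta r$ for some $\theta$ with $\operatorname{Re}\theta\ge0$;*

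*iii) $r=0$.*

*Proof.* Since $u_s=\frac12(\xi_s+\xi_{s-1})+\frac\gamma2v_s$, we have

$$2\operatorname{Re}(u_s\bar v_s)=|\xi_s|^2-|\xi_{s-1}|^2+\gamma|v_s|^2.\tag{13}$$

i) Let $V$ be the complex space of all $K$-periodic sequences satisfying the first two lines of (12). For a sequence in $V$, Parseval's identity and (13) give

$$0\ge2\operatorname{Re}\sum_{s=1}^Kr_s\bar v_s=|\xi_0|^2-|\xi_m|^2+\gamma\sum_{s=1}^K(d+p_s)|v_s|^2.$$

So a sequence in $V$ with $\xi_m=0$ vanishes, and $\dim V\le1$. By Proposition 4.2, $V$ is spanned by $\xi^*+N\sigma$, for which $\operatorname{Re}\hat r(1)\ge b_0>0$. The condition $\hat r(1)=0$ therefore forces $\xi=0$.

ii) and iii) By (13), $\frac\gamma2\sum_s|v_s|^2=\operatorname{Re}\sum_su_s\bar v_s$. The right-hand side equals $-\operatorname{Re}\theta\sum_s(d+p_s)|u_s|^2\le0$ in case ii), and it is zero in case iii). Hence $\xi$ is constant, and $\hat r(1)=0$ gives $\xi=0$. ∎

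**Theorem 4.1** (Attracting cycles below the threshold). *Let $m\ge1$, $\omega\in(0,2)$, $d>0$ and $N\geq2$ satisfy $N(\tau-d)>\tau+1$. Then, in some dimension $n$, there are a symmetric $T$ with $\lambda_{\min}(T)\ge d$ and a vector $b$ for which (3) has an attracting cycle of period $N$.*

*Proof.* The hypothesis survives a small increase of $d$. So it suffices to obtain $\lambda_{\min}(T)>d-\varepsilon$ for any given $\varepsilon\in(0,d)$. Take $\xi^*$, $b_0$, $w_z$ and $a$ from Proposition 4.2.

*Step 1: a model for the response near each root of unity.* For $\Omega>\max_z|\operatorname{Im}w_z|$ and $\operatorname{Re}\sigma\ge0$, define $W_1(\sigma):=0$ and

$$W_z(\sigma):=\begin{cases}\dfrac{\Omega^2(\sigma+w_z)}{(\sigma+a)^2+\Omega^2}=\displaystyle\sum_\pm\frac{\Omega(\Omega\pm\operatorname{Im}w_z)/2}{\sigma+a\mp\mathrm i\Omega},&z^m\ne1,\\[3mm]\dfrac{\Omega^2}{\sigma+a},&z^m=1,\ z\ne1.\end{cases}$$

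For $z\ne1$, the function $W_z$ is a sum of terms $\beta/(\sigma+\alpha)$ with $\beta>0$ and $\operatorname{Re}\alpha=a$. Moreover,

$$\frac{(\sigma+a)^2}{\sigma+w_z}=\sigma+\overline{w_z}-\frac{(\operatorname{Im}w_z)^2}{\sigma+w_z},\qquad|\sigma+w_z|\ge a.$$

Hence, uniformly in $\operatorname{Re}\sigma\ge0$,

$$\frac1{W_z(\sigma)}=\frac\sigma{\Omega^2}+O(\Omega^{-2})+\begin{cases}1/(\sigma+w_z),&z^m\ne1,\\0,&z^m=1,\ z\ne1.\end{cases}\tag{14}$$

We claim that, for all large $\Omega$, the system

$$\hat r(z)+W_z(\sigma)\hat v(z)=0\quad(z\in Z)\tag{15}$$

has only the zero periodic solution for every $\sigma$ with $\operatorname{Re}\sigma\ge0$. Otherwise there are solutions of norm one along a sequence of pairs $(\Omega,\sigma)$ with $\Omega\to\infty$. Along a subsequence they converge to some $\xi\ne0$ with $\hat r(1)=0$, and one of the following holds:

- $\sigma$ converges;
- $|\sigma|\to\infty$ and $\sigma/\Omega^2\to\theta$, where $\operatorname{Re}\theta\ge0$;
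- $|\sigma|/\Omega^2\to\infty$.

By (14), and since $\hat v(1)=0$, the limit $\xi$ falls under case i), ii) or iii) of Proposition 4.3, respectively. This contradiction proves the claim.

Let $\xi^\Omega$ solve (15) at $\sigma=0$, with the equation for $z=1$ replaced by $\hat r(1)=b_0$. It is real, by uniqueness and $W_{\bar z}(0)=\overline{W_z(0)}$. Divide the equations with $z\ne1$ by $W_z(0)$. By (14), as $\Omega\to\infty$ the resulting square linear system tends to one that is equivalent to (12) with $\sigma=0$. The latter is nonsingular by Proposition 4.3 i), so $\xi^\Omega\to\xi^*$. We now fix $\Omega$ so large that the claim holds and $\xi^\Omega$ satisfies (7).

*Step 2: realization of the model.* Let $\eta>0$ be small. For each $z\in Z\setminus\{1\}$ and each term $\beta/(\sigma+\alpha)$ of $W_z$, take the point $\lambda:=ze^{-\eta\alpha}$ with weight $\eta\beta$. This family is invariant under conjugation because $w_{\bar z}=\overline{w_z}$. Proposition 3.2 gives a pair $(H,c)$ with response

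$$g(\zeta)=\sum\eta\beta\,\frac{1-\lambda}{\zeta-\lambda}=\sum\eta\beta-(1-\zeta^{-1})\sum\frac{\eta\beta}{1-\lambda/\zeta}.$$

Write the number $\varrho$ of Proposition 4.1 as $e^{\eta\sigma}$, with $\operatorname{Re}\sigma\ge0$ and $|\operatorname{Im}(\eta\sigma)|\le\pi/K$. Let $\zeta=\varrho z$ with $z\in Z$.

If $\lambda$ comes from a root other than $z$, then for small $\eta$ the argument of $\lambda/\zeta$ is at distance at least $\pi/(2K)$ from $2\pi\mathbb Z$. Its term in the last sum is therefore $O(\eta)$. If $\lambda$ comes from $z$, then $\lambda/\zeta=e^{-\eta(\sigma+\alpha)}$. Its term is $\beta/(\sigma+\alpha)+O(\eta)$, because $(1-e^{-t})^{-1}-t^{-1}$ is bounded for $\operatorname{Re}t>0$, $|\operatorname{Im}t|\le\pi$. Consequently, uniformly in $\varrho$,

$$g(\varrho z)=-(1-\varrho^{-1}z^{-1})W_z(\sigma)+O(\eta).\tag{16}$$

Suppose that (9) has solutions of norm one along a sequence of pairs $(\eta,\sigma)$ with $\eta\to0$. Along a subsequence they converge to some $\xi\ne0$, and either $\sigma$ converges or $|\sigma|\to\infty$.

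- In the first case $\varrho\to1$. By (16), $\xi$ solves (15), contrary to Step 1.
- In the second case $g(\varrho z)\to0$ for all $z$, so $r^\varrho\to0$. Then $|\xi_s|\le|1-\omega|\,|\xi_{s-1}|$ for all $s$, which is impossible for a nonzero periodic sequence.

By Proposition 4.1 i), any recursion (8) with response $g$ is therefore stable for small $\eta$. By (16) with $\sigma=0$, system (10) tends, as $\eta\to0$, to the nonsingular system that defines $\xi^\Omega$. So the periodic solution satisfies (7) for small $\eta$.

*Step 3: the smallest eigenvalue.* Fix such an $\eta$, small enough that also $g(1)=\sum\eta\beta<\varepsilon$. Form the matrix (11) from $(tH,\sqrt t\,c)$, which has the same response. For large $t$, the lower right block of $T-(d-\varepsilon)\mathrm{Id}$ is positive definite. Its Schur complement is

$$\varepsilon-t\,c^T\big(tH-(d-\varepsilon)\mathrm{Id}\big)^{-1}c,$$

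which tends to $\varepsilon-g(1)>0$ as $t\to\infty$. Hence $\lambda_{\min}(T)>d-\varepsilon$ for large $t$, and Proposition 4.1 ii) completes the proof. ∎

**Corollary 4.1** (Exact threshold). *For $m\ge1$, $\omega\in(0,2)$ and $d>0$, the following are equivalent:*

*i) $d\ge m\omega/(2-\omega)$;*

*ii) in every dimension, (3) converges to the solution of (1) for all $b$, all $x^0$ and all symmetric positive definite $T$ with $\min_it_{ii}\ge d$;*

*iii) the same holds for all symmetric $T$ with $\lambda_{\min}(T)\ge d$.*

*Proof.* Theorem 2.1 shows that i) implies ii). Since $t_{ii}\ge\lambda_{\min}(T)$, ii) implies iii). If $d<\tau$, then Theorem 4.1 applies for large $N$, so iii) fails. ∎

**Example 2** (Two sweeps fail where one succeeds). Take $\omega=1$, $m=2$, $d=3/2$ and $N=7$. Theorem 4.1 gives a system with $\lambda_{\min}(T)\ge3/2$ on which two Gauss-Seidel sweeps per step produce an attracting cycle of period seven. On the same system, the Gauss-Seidel-Newton method converges from every starting point by Theorem 2.1, and so does (2) by [2, Theorem 3.3].

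### 4.2 Matrices close to a multiple of the identity

For large $m$, a single conjugate pair of eigenvalues suffices, and it can be chosen to satisfy the hypothesis of Proposition 3.1 ii).

**Theorem 4.2** (Cycles between two points near $d\,\mathrm{Id}$). *Let $\omega\in(0,2)$ and $0<\varepsilon<d$. For every sufficiently large $m$ there are a dimension $n$, a symmetric $T$ with $\|T-d\,\mathrm{Id}\|\le\varepsilon$ and a vector $b$ for which (3) has an attracting cycle of period two.*

*Proof.* Let $N=2$ and $z:=e^{\mathrm i\pi/m}$. All implied constants depend only on $d$ and $\omega$. Define $\beta$ and $\lambda$ by

$$\beta:=\frac{\gamma\pi^2d(d+1)}{2m},\qquad\frac1{1-\lambda}=\frac1\omega+\mathrm i\kappa,\qquad\kappa:=\frac m\pi-\frac{\gamma\pi(2d+1)}4.$$

Then $\lambda=(\theta-\frac12)/(\theta+\frac12)$ with $\theta:=\frac\gamma2+\mathrm i\kappa$. For large $m$ we have $0<|\lambda|<1$ and

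$$\log\lambda=-\frac1\theta+O(m^{-3})=\frac{\mathrm i\pi}m+\frac1{m^2}\Big(-\frac{\gamma\pi^2}2+\frac{\mathrm i\gamma\pi^3(2d+1)}4\Big)+O(m^{-3}).\tag{17}$$

Consider the following recursion for $\xi_s\in\mathbb R$ and $\psi_s\in\mathbb C\cong\mathbb R^2$:

$$\xi_s=(1-\omega)\xi_{s-1}+\omega\,\frac{b_0+2\operatorname{Re}\psi_{s-1}}{d+p_s},\qquad\psi_s=\lambda\psi_{s-1}+\beta(1-\lambda)\xi_s.\tag{18}$$

It has the form (8), with response $g(\zeta)=\beta\frac{1-\lambda}{\zeta-\lambda}+\beta\frac{1-\bar\lambda}{\zeta-\bar\lambda}$.

Let $R:=|\xi_0|+|\psi_0|+|b_0|$. We have $|1-\omega|<1$ and $\beta(1-\lambda)=O(m^{-2})$. Taking maxima over $0\le s\le2m$, we get

$$\max|\xi_s|=O\big(R+\max|\psi_s|\big),\qquad\max|\psi_s|\le R+O(m^{-1})\max|\xi_s|.$$

So both maxima are $O(R)$ for large $m$, and $\psi_s=z^s\psi_0+O(R/m)$.

Put $\xi_s^\circ:=\big(b_0+2\operatorname{Re}(z^s\psi_0)\big)/(d+p_s)$. For $1\le s\le 2m$ with $s\ne1,m+1$, equation (18) gives

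$$\xi_s-\xi_s^\circ=(1-\omega)(\xi_{s-1}-\xi_{s-1}^\circ)+O(R/m).$$

Hence $\sum_{s=1}^{2m}|\xi_s-\xi_s^\circ|=O(R)$, and

$$\xi_m=\frac{b_0-2\operatorname{Re}\psi_0}d+O(R/m),\qquad\xi_{2m}=\frac{b_0+2\operatorname{Re}\psi_0}{d+1}+O(R/m).\tag{19}$$

We have $\lambda^{2m-s}=z^{-s}+O(1/m)$. The sum of $z^{-2s}$ over each half of the period vanishes, and $\sum_{s=1}^mz^{-s}=2/(z-1)$. Therefore

$$\sum_{s=1}^{2m}\lambda^{2m-s}\xi_s=\sum_{s=1}^{2m}z^{-s}\xi_s^\circ+O(R)=\frac m{d(d+1)}\Big((2d+1)\psi_0+\frac{2b_0}{\mathrm i\pi}\Big)+O(R).$$

By (17),

$$\beta(1-\lambda)=-\frac{\mathrm i\gamma\pi^3d(d+1)}{2m^2}+O(m^{-3}),\qquad\lambda^{2m}=1-\frac{\gamma\pi^2}m+\frac{\mathrm i\gamma\pi^3(2d+1)}{2m}+O(m^{-2}).$$

Substitute these expressions in $\psi_{2m}=\lambda^{2m}\psi_0+\beta(1-\lambda)\sum_s\lambda^{2m-s}\xi_s$. The imaginary multiples of $\psi_0$ cancel, leaving

$$\psi_{2m}=\psi_0-\frac{\gamma\pi^2}m(\psi_0+b_0)+O(R/m^2).\tag{20}$$

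For $b_0=0$, equations (19) and (20) give

$$|\psi_{2m}|+m^{-3/2}|\xi_{2m}|\le\Big(1-\frac{\gamma\pi^2}m+O(m^{-3/2})\Big)|\psi_0|+O(m^{-2})|\xi_0|.$$

For large $m$ this is a strict contraction in the norm $|\psi|+m^{-3/2}|\xi|$, so (18) is stable.

For $b_0=1$, the periodic solution satisfies $\psi_0=-1+O(R/m)$ by (20). Then (19) gives $R=O(1)$ and

$$\xi_0=-\frac1{d+1}+O(1/m),\qquad\xi_m=\frac3d+O(1/m).$$

So (7) holds for large $m$.

By Proposition 3.2 and a scaling by $d$, the function $g$ is the response of a pair $(H,c)$ with $\|H-d\,\mathrm{Id}\|\le\varepsilon/2$. Moreover, $\|c\|^2\le\|H\|\,g(1)=2\beta\|H\|=O(1/m)$. Thus the matrix (11) satisfies $\|T-d\,\mathrm{Id}\|\le\varepsilon$ for large $m$, and Proposition 4.1 ii) applies. ∎

**Remark 1** (Comparison with the exact method). Take $d=1001$ and $\varepsilon=1$. The resulting matrices have their spectrum in $[1000,1002]$, so each exact Newton step divides the error by at least $1000$. Nevertheless, for every sufficiently large $m$, method (3) has an attracting cycle between two points on one of these systems. The exact method has no such cycle for any symmetric and positive definite matrix [1, Theorem 2.1].

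## 5 Conclusions

We determined how far the Gauss-Seidel-Newton method of [1] can be extended by relaxation and by additional forward sweeps. On the class of symmetric matrices of all dimensions with $\lambda_{\min}(T)\ge d>0$, global convergence holds exactly when $\omega\le2d/(m+d)$. Outside this range there are attracting cycles, and we found their possible periods except in the case $N(\tau-d)=\tau+1$. For large $m$, the failure persists for condition numbers arbitrarily close to one. Symmetric sweeps avoid it for every $m$ and $\omega$ when $\lambda_{\min}(T)>1$.

The lower bounds are worst-case statements, and we have not estimated the dimensions of the examples. It remains open to find the exact threshold in a fixed dimension, under a fixed bound on the condition number, or when the order of the components is chosen at random in each sweep.
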